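# ATTRIBUTES WITHOUT ATTRIBUTE LABELS: UNIQUE FACTORIZATION OF CLASS-CONDITIONAL DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Attribute-guided generators assign a latent factor to each attribute, and their guarantees usually require the attribute labels to be known. Often only class labels are available. We show that the class-conditional distributions already determine the attributes. Every finite family of overlapping distributions with residual continuous variation and lighter-than-Gaussian log-likelihood ratios factors uniquely into pairwise coprime prime attributes. This determines the number of attributes, their values in each class, and the laws of their likelihood ratios. Every other model that matches the data is a regrouping of pieces of these attributes. The result allows categorical attributes, factors of any dimension and any injective measurable generator, and it has no genericity or variability assumption. The tail condition is sharp. We also determine how accurately the data must be matched. For bounded log-ratios, if two classes differ in at most $s$ attributes, total variation error $e^{-Cs}$ suffices for any number of classes and attributes, whereas error $e^{-cs}$ does not. Further consequences concern the recovery of latent factors and the orientation of causal edges between labels.

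## 1 INTRODUCTION

Controllable generation depends on knowing what there is to control. *Attribute-Guided Image Generation with Causally Disentangled Representation* (cited below as AGIG) lets each binary attribute switch one latent factor between two mechanisms. Its theorem recovers scalar factors, provided that all labels are observed and that each attribute is the only difference between some two label vectors.

Appendix B of AGIG reports a more surprising finding. Given only class labels and an $\ell_1$ penalty, the model discovers attributes such as digit color and painting style. No guarantee accompanies this experiment, and explaining it raises two challenges: **uniqueness** and **approximate matching**.

Firstly, classes can be described by attributes in many ways, and there may be far more attributes than classes. A flexible generator might fit unrelated descriptions equally well. The discovered attributes would then be an artifact of training.

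Secondly, a trained generator never matches the data exactly. A useful guarantee must say how much error the discovered attributes tolerate.

**Our Contribution.** We prove a unique factorization theorem for class-conditional distributions (Theorem 1). It assumes no ground-truth attribute model: the data define their attributes. The proof isolates each attribute by exponential tilting and then reassembles the pieces from the zeros of a Laplace transform.

We then show that the worst-case tolerable error is $e^{-\Theta(s)}$, where $s$ bounds the number of attributes in which two classes differ (Theorem 2). This gives label sparsity a precise role. Finally, we characterize when attribute scores can be read from an image, and we show that AGIG's causal conditioning makes the entire causal graph of the labels identifiable.

## 2 RELATED WORK

**Causal Representation Learning.** Zheng et al. (2025) recover concepts and their connections to classes under smoothness, Jacobian support conditions and a structural diversity assumption on the table. Hidden binary switches are known to be identifiable from logarithmically many regimes using time series (Lippe et al., 2023), linear mixing (Lee et al., 2026), or paired samples of the same unit (Cao et al., 2026). These three works also recover causal relations among latent factors, which we do not. We use unpaired static data and arbitrary injective mixing, and we allow categorical attributes.

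**Logits and Linear ICA.** Hyvärinen and Morioka (2016) used classifier logits to reduce nonlinear ICA to a linear problem; see Zhou and Klindt (2026) for a recent development. Overcomplete ICA identifies the directions of non-Gaussian scalar sources (Kagan et al., 1973; Eriksson and Koivunen, 2004; Wang and Seigal, 2024). Our Proposition 1 applies that classical argument to logits. Categorical attributes give vector sources, for which non-Gaussianity is insufficient (Section 4).

**Decomposition of Probability Laws.** Decompositions along linearly independent subspaces are classical (Cuppens, 1975; Linnik and Ostrovskii, 1977), and their uniqueness is studied by Gutch and Theis (2012). Our subspaces need only intersect trivially in pairs, so their total dimension can be exponential in the ambient dimension. We borrow the use of zeros of entire transforms from this literature. Likelihood-ratio laws and Hellinger transforms come from the theory of statistical experiments (Torgersen, 1991).

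## 3 ATTRIBUTE DISCOVERY FROM CLASS LABELS

We observe the image distributions $P_1,\dots,P_K$ of $K$ classes.

**Problem 1: Identifying the attributes.** Do these distributions determine the class–attribute table?

**Problem 2: Tolerating estimation error.** How closely must a model fit them to have the correct table?

### 3.1 COPRIME AND PRIME ATTRIBUTES

**Data generating process.** An attribute has a nonconstant *label* $T_i$, which is a function on $[K]$, and a *mechanism* $Q_i^v$ for each value $v$ of the label. Its mechanisms are distinct and mutually absolutely continuous. In class $k$, we draw independently

$$\mathbf z_c\sim Q_c,\qquad \mathbf z_i\sim Q_i^{T_i(k)},\qquad\text{and set}\qquad \mathbf x=g(\mathbf z_c,\mathbf z_1,\dots,\mathbf z_m).\tag{1}$$

All spaces are standard Borel, the content law $Q_c$ is atomless, and $g$ is measurable and injective outside a null set. The labels are the columns of the *table*. We identify a label with the partition it induces on $[K]$, and call a two-block partition a *split*. Labels may be arbitrarily correlated. AGIG's process is the smooth binary case.

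**Estimation model.** The estimate is another model of the form (1), with its own table, latent spaces, mechanisms and generator.

Two labels are **coprime** if every function of the class that can be computed from each of them separately is constant. Equivalently, they have no common part in the sense of Gács and Körner (1973). Binary labels are coprime exactly when their splits differ.

An attribute is **prime** if it cannot be decomposed into two or more pairwise coprime attributes. Every binary attribute is prime. So is every attribute with a regular scalar factor, whatever its number of values (Lemma 2).

### 3.2 IDENTIFIABILITY GUARANTEE FOR THE ATTRIBUTES

**Theorem 1** (Unique factorization (Informal)). *Suppose the log-likelihood ratios between classes have lighter-than-Gaussian tails. Then the data have exactly one table of pairwise coprime prime attributes. It is obtained from any model that matches the data by splitting attributes until they are prime and then merging those that are not coprime.*

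The tail condition holds whenever the log-ratios are bounded. Examples are Laplace, logistic and Student location families, and positive continuous densities on compact latent spaces. The table may contain all $2^{K-1}-1$ splits at once.

### 3.3 GUARANTEE UNDER APPROXIMATE MATCHING

**Theorem 2** (Required accuracy (Informal)). *Consider models with pairwise coprime prime attributes and bounded log-ratios, in which two classes differ in at most $s$ attributes. Two such models within total variation $e^{-Cs}$ have the same table. Models with no common label can be within $e^{-cs}$.*

The constants depend on the individual mechanisms, but not on $K$, $m$, the image dimension or the generator. The sparsity hypothesis holds if each class activates at most $s/2$ attributes.

### 3.4 LATENT FACTORS AND CAUSAL DIRECTIONS

Appendix D gives three further results for binary attributes.

- Non-Gaussianity can replace the tail condition. Exact matching with minimal $\ell_1$ norm of the labels then returns the true table.
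- An attribute's score is determined on each image if its column lies outside the span of the other columns and the constant column. This condition is necessary when the scores have densities.
- Two different causal graphs cannot yield the same images under causal conditioning. Within this model, the images therefore orient the edges that AGIG resolves by background knowledge.

## 4 EXAMPLES

Both examples use analytic generators and pairwise coprime prime attributes. We omit a common content variable.

**The tail condition is sharp.** Take four classes and unit-variance Gaussian factors whose means shift by $a$ on activation. One model uses the four class indicators. The other uses the three balanced splits and one extra Gaussian content coordinate. In both, the class means form a regular simplex of side $a\sqrt2$ in $\mathbb R^4$, so an isometry makes the models agree. They have no split in common. For any fixed $c$, the log-ratio vector $L$ satisfies $\mathbb E e^{c|L|^2}<\infty$ once $a$ is small. Thus "every $c$" in Assumption A2 below cannot be replaced by any single $c$.

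**Non-Gaussianity does not suffice for categorical attributes.** Take the four cells of a $2\times2$ grid and one further class. Let $A_1,A_2$ indicate the rows and $B_1,B_2$ the columns, all being zero in the fifth class. Draw

$$z_1\sim\mathrm{Beta}(1+A_1,1+A_2),\quad z_2\sim\mathrm{Gamma}(1+B_1),\quad z_3\sim\mathrm{Gamma}(1+B_2).$$

Put $S=z_2+z_3$. Since $A_1+A_2=B_1+B_2$, the classical beta–gamma identities show that $(z_2/S,\ z_1S,\ (1-z_1)S)$ follows the same model with $A$ and $B$ exchanged. The two tables have no label in common, although no log-ratio is Gaussian.

## 5 LIMITATIONS, DISCUSSION, AND CONCLUSION

We require overlapping classes, an injective generator, and factors that are independent given the class. The generators constructed in our existence and lower-bound proofs are only measurable. We do not identify the content variable or pixel-level edits, and we give no efficient algorithm. Although very few classes can determine very many attributes, Theorem 2 shows that this may demand exponential accuracy.

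Within these limits, attributes are intrinsic to the class-conditional distributions, and sparsity governs the accuracy needed to find them.

# Appendix

## SUMMARY OF THE APPENDIX

- Section A translates models into convolutions.
- Section B states and proves Theorem 1.
- Section C states and proves Theorem 2.
- Section D treats binary attributes, latent factors and causal directions.

## A SCORE LAWS

Let $E=\{y\in\mathbb R^K:y_1=0\}$, with the Euclidean inner product. Define the *logit vector* and the *score* of attribute $i$ by

$$L=\Big(\log\frac{dP_k}{dP_1}\Big)_{k},\qquad L_i=\Big(\log\frac{dQ_i^{T_i(k)}}{dQ_i^{T_i(1)}}\Big)_{k}.$$

Let $\mu$ and $\nu_i$ be their laws in class 1. An injective generator preserves likelihood ratios, so

$$L(\mathbf x)=\sum_iL_i(\mathbf z_i),\qquad \mu=\nu_1*\cdots*\nu_m.\tag{2}$$

For a label $T$, let $V(T)\subset E$ consist of the vectors that are constant on its blocks. Then $\nu_i$ is carried by $V_i=V(T_i)$. Two labels are coprime exactly when their spaces intersect in $\{0\}$.

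Call a law $\nu$ on $E$ *normalized* if $\int e^{y_k}d\nu=1$ for all $k$. Its label groups $k$ with $l$ when $y_k=y_l$ almost surely. Each $\nu_i$ is normalized and has label $T_i$. We use three elementary facts.

1. Convolutions of normalized laws are normalized.
2. A law on $V(T)$ with all $\int e^{y_k}d\nu$ finite has a unique normalized translate, again on $V(T)$.
3. A normalized convolution factor of a law on $V(T)$ is carried by $V(T)$. Indeed, for $k,l$ in one block, $y_k-y_l$ is constant under the factor, and normalization makes the constant zero.

Formally, a normalized $\nu\ne\delta_0$ is **prime** if it is not a convolution of two or more normalized laws, all different from $\delta_0$, with pairwise coprime labels.

Our assumptions concern only the data.

- *A1 (Overlap and content): The $P_k$ are mutually absolutely continuous, and the conditional law of $\mathbf x$ given $L$ is almost surely atomless.*
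- *A2 (Light tails): $\int e^{c|y|^2}d\mu<\infty$ for every $c>0$.*

Every model (1) satisfies A1, because $\mathbf z_c$ is atomless and independent of $L$.

**Lemma 1** (Realization). *Under A1, normalized laws $\nu_1,\dots,\nu_m\neq\delta_0$ are the score laws of a model for the data if and only if their convolution is $\mu$.*

*Proof.* Necessity is (2). For sufficiency, embed the image space measurably in $\mathbb R$. Let $U$ be the conditional distribution function of $\mathbf x$ given $L$, evaluated at $\mathbf x$. By A1, $\mathbf x\mapsto(L,U)$ is an isomorphism modulo null sets from $P_1$ to $\mu\otimes\mathrm{Unif}[0,1]$.

Let $\mathbf z_c$ be uniform, and give $\mathbf z_i\in E$ the law $e^{y_k}\nu_i(dy)$ in class $k$. The latent logit vector is $\sum_i\mathbf z_i$, which has law $\mu$ in class 1. The same construction identifies the latent space with $\mu\otimes\mathrm{Unif}[0,1]$. Composing the two isomorphisms gives a generator that matches class 1 and preserves the logit vector. It therefore matches every class. □

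**Lemma 2** (Examples of primes). *Binary attributes are prime. An attribute is also prime if its mechanisms have positive densities on an open interval and $L_i$ is $C^1$ with nowhere vanishing derivative.*

*Proof.* For a binary label, $V_i$ is a line, and Fact 3 applies.

In the second case, suppose $\nu_i=\eta_1*\cdots*\eta_J$ with $J\ge2$, where the $\eta_j$ are nondegenerate laws on pairwise trivially intersecting spaces $W_j$.

Assume first that two factors have nonzero atomless parts, say $\eta_1^c$ and $\eta_2^c$. The curve $L_i$ is a countable union of compact arcs, each injective modulo $W_1$ or modulo $W_2$. An arc that is injective modulo $W_j$ meets each translate of $W_j$ at most once. Hence every such arc is null for $\eta_1^c*\eta_2^c*\eta_3*\cdots*\eta_J$. This nonzero measure is at most $\nu_i$, which is carried by the curve, a contradiction.

Otherwise all factors except perhaps $\eta_1$ are purely atomic. Then $L_i$ modulo $W_1$ has a purely atomic law. It is injective on no interval, so its derivative vanishes and it is constant. Thus $\eta_2$ is degenerate modulo $W_1$, and hence degenerate, a contradiction. □

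## B PROOF OF UNIQUE FACTORIZATION

**Theorem 1** (Unique factorization (**Formal**)). *Assume A1 and A2.*

*(a) The data have a model with pairwise coprime prime attributes. Its score laws $\nu_1,\dots,\nu_m$, and hence its labels, are unique up to order.*

*(b) Let $\eta_1,\dots,\eta_J$ be the score laws of any model for the data. There are normalized laws $\eta_{ij}$, possibly equal to $\delta_0$, such that*

$$\nu_i=\eta_{i1}*\cdots*\eta_{iJ},\qquad \eta_j=\eta_{1j}*\cdots*\eta_{mj}.\tag{3}$$

*(c) Split each $\eta_j$ into primes, and then repeatedly convolve two laws whose labels are not coprime until no such pair remains. Whatever choices are made, the result is $\nu_1,\dots,\nu_m$.*

For a law $\eta$ on $E$, write $M_\eta(w)=\int e^{\langle w,y\rangle}d\eta$, with the pairing extended bilinearly to the complexification $E_{\mathbb C}$. For real $w$, write $\Lambda_\eta=\log M_\eta$. Call $\eta$ *light* if $\Lambda_\eta$ is finite and $\Lambda_\eta(w)=o(|w|^2)$ at infinity. Its transform is then entire. Since $\langle w,y\rangle\le |w|^2/(4c)+c|y|^2$, A2 makes $\mu$ light.

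By Tonelli's theorem, factors of a light law have finite transforms. Centered laws have $\Lambda\ge0$. Hence a centered factor $\eta$ of a centered law $\mu$ satisfies

$$0\le\Lambda_\eta\le\Lambda_\mu.\tag{4}$$

The *tilt* $\eta^u$ is obtained by reweighting $\eta$ by $e^{\langle u,y\rangle}$, rescaling to mass one, and centering. Tilting commutes with convolution, and

$$M_{\eta^u}(w)=e^{-\langle w,\nabla\Lambda_\eta(u)\rangle}\,\frac{M_\eta(u+w)}{M_\eta(u)}.\tag{5}$$

**Lemma 3** (Freezing). *Let $\mu$ be light and $V$ a subspace. For each $n$ there is $u_n\in V^\perp$ such that $\Lambda_{\mu^{u_n}}(w)\le|w|^2/n$ for all $w\in V^\perp$.*

*Proof.* The function $|u|^2/n-\Lambda_\mu(u)$ tends to infinity, so it has a minimizer $u_n$ on $V^\perp$. For $w\in V^\perp$, minimality and stationarity give

$$\Lambda_\mu(u_n+w)-\Lambda_\mu(u_n)\le\frac{2\langle u_n,w\rangle+|w|^2}{n}=\langle\nabla\Lambda_\mu(u_n),w\rangle+\frac{|w|^2}{n}.$$

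Now apply (5). □

We use standard facts about zero sets of entire functions (Chirka, 1989). Such a set is a locally finite union of irreducible hypersurfaces, each with a multiplicity and a dense connected set of regular points. These data form the *divisor*. Two functions with the same divisor differ by a zero-free factor.

Call a hypersurface a *$V$-cylinder* if it is invariant under translation by $V^\perp_{\mathbb C}$. If $\eta$ is carried by $V$, then $M_\eta$ is invariant under these translations, so every component of its zero set is a $V$-cylinder.

**Lemma 4** (Reassembly). *Let $V_1,\dots,V_m$ intersect trivially in pairs, and let $\eta$ be centered and light. Suppose that:*

*(i) each irreducible component of $\{M_\eta=0\}$ is a $V_i$-cylinder for some $i$;*

*(ii) for each $i$ there are $u_n\in V_i^\perp$ and a centered light law $\eta_i$ on $V_i$ such that $M_{\eta^{u_n}}\to M_{\eta_i}$ locally uniformly.*

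*Then $\eta=\eta_1*\cdots*\eta_m$.*

*Proof.* For $i\ne l$ we have $V_i^\perp+V_l^\perp=E$, so no component is both a $V_i$-cylinder and a $V_l$-cylinder. Write the divisor of $M_\eta$ accordingly as $\sum_iD_i$.

Fix $i$. By (5), the divisor of $M_{\eta^{u_n}}$ is that of $M_\eta$ translated by $-u_n$. This translation fixes $D_i$.

For $l\ne i$, the translates of $D_l$ eventually leave every ball. Otherwise, along a subsequence, they contain points converging to some $w$. Then $M_{\eta_i}$ vanishes on $w+(V_l^\perp)_{\mathbb C}$. It is also invariant under $(V_i^\perp)_{\mathbb C}$, so it vanishes everywhere, contradicting $M_{\eta_i}(0)=1$.

On any ball, therefore, all sufficiently late $M_{\eta^{u_n}}$ have divisor $D_i$. Their quotients by a fixed one of them are zero-free. These quotients converge locally uniformly off $D_i$, and hence across $D_i$ by the maximum principle on small transverse discs. By Hurwitz's theorem, their limit is zero-free. Thus $M_{\eta_i}$ has divisor $D_i$.

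It follows that $M_\eta=e^h\prod_iM_{\eta_i}$ with $h$ entire and $h(0)=0$. Centering gives $dh(0)=0$.

Restrict to a complex line through $0$, and let $M$ be any of these transforms. On the circle of radius $R$, lightness gives $\log|M|\le o(R^2)$. By subharmonicity, the mean of $\log|M|$ on this circle is nonnegative. Hence the mean of $\big|\log|M|\big|$ is $o(R^2)$, and so is the mean of $|\operatorname{Re}h|$.

For $d\ge1$, the $d$-th Taylor coefficient of $h$ is at most $2R^{-d}$ times that mean in modulus. All coefficients with $d\ge2$ therefore vanish, and $h=0$. □

*Proof of Theorem 1.* **Existence.** If $\mu=\delta_0$, take $m=0$. Otherwise start with $\mu$, and repeatedly replace a nonprime law by pairwise coprime factors. By Fact 3, the whole list stays pairwise coprime. Its length increases and is bounded by the number of partitions of $[K]$, so the process stops. Lemma 1 supplies a model, with score laws $\nu_i$ on spaces $V_i$.

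**Part (b).** Center all laws. By Facts 1 and 2, it suffices to prove (3) for the centered laws.

Fix $i$ and apply Lemma 3 to $\mu$ and $V_i$. The tilts leave $\nu_i$ unchanged. For $l\ne i$, choose a linear map $R_l:E\to V_i^\perp$ with $w-R_lw\in V_l^\perp$ for all $w$. By (4),

$$0\le\Lambda_{\nu_l^{u_n}}(w)=\Lambda_{\nu_l^{u_n}}(R_lw)\le|R_lw|^2/n.$$

Summing over $l$ gives, with $C$ independent of $n$,

$$\Lambda_{\nu_i}(w)\le\Lambda_{\mu^{u_n}}(w)=\sum_j\Lambda_{\eta_j^{u_n}}(w)\le\Lambda_{\nu_i}(w)+C|w|^2/n.\tag{6}$$

Thus every exponential moment of $\eta_j^{u_n}$ is bounded in $n$. Along a common subsequence, these laws converge weakly to centered laws $\eta_{ij}$, and their transforms converge locally uniformly on $E_{\mathbb C}$. By (6), $\nu_i=\eta_{i1}*\cdots*\eta_{iJ}$. By (4), each $\eta_{ij}$ is light and carried by $V_i$.

Since $\prod_jM_{\eta_j}=\prod_iM_{\nu_i}$, every component of $\{M_{\eta_j}=0\}$ is a component of some $\{M_{\nu_i}=0\}$. It is therefore a $V_i$-cylinder. Lemma 4 gives the second identity in (3).

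**Part (c).** After splitting, we may assume that every $\eta_j$ is prime. For fixed $j$, the laws $\eta_{ij}$ have pairwise coprime labels, so exactly one differs from $\delta_0$. Hence the $\eta_j$ fall into $m$ groups whose convolutions are the $\nu_i$.

Partial convolutions from different groups lie on different spaces $V_i$ and are coprime. All merges therefore occur within groups. When merging stops, each $\nu_i$ is a convolution of pairwise coprime laws. Since $\nu_i$ is prime, its group has become a single law.

**Uniqueness.** Apply (c) to a second pairwise coprime prime model. No splitting or merging takes place. □

## C PROOF OF THE ACCURACY THRESHOLD

**Theorem 2** (Required accuracy (**Formal**)). *Consider a true model with class laws $P_k$ and an estimated model with class laws $\tilde P_k$. Put $\varepsilon=\max_k\mathrm{TV}(P_k,\tilde P_k)$, and assume:*

- *B1 (Coprimality): Within each model, the labels are pairwise coprime.*
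- *B2 (Sparsity): Within each model, two classes differ in at most $s$ labels.*
- *B3 (Bounded primes): The true attributes are prime, and $|\log(dQ_i^v/dQ_i^{v'})|\le B$ for all $i,v,v'$.*

*(a) For each true attribute $i$ there is $C_i$, depending only on $B$ and the mechanisms of that attribute, such that $\varepsilon\le e^{-C_is}$ forces $T_i$ to be a function of a single estimated label.*

*(b) Fix two distinct mechanisms with bounded log-ratio, and put $\beta=\int\sqrt{dQ^0dQ^1}<1$. For even $K\ge4$ and $s=2^{K-3}$, there are two binary models using only this pair, satisfying B1–B3, with no common split and $\varepsilon\le2K\beta^s$.*

For a binary estimate, (a) says that $T_i$ itself appears in the estimated table. If both models satisfy B3 and $\varepsilon$ is below all their thresholds, the tables coincide. Indeed, $T_i$ is a function of some $\tilde T_j$, which is a function of some $T_l$, and B1 forces $l=i$.

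The proof of (a) rests on an analytic consequence of primality. For an attribute with values $[q]$, define its Hellinger transform

$$M(w)=\int\prod_v(dQ^v)^{w_v},\qquad w\in\mathbb C^q,\quad\sum_vw_v=1.$$

Let $w_0=(1/q,\dots,1/q)$.

**Lemma 5** (Primes produce poles). *Let the attribute be prime with bounded log-ratios. Let $\pi_0,\dots,\pi_J$ be pairwise coprime partitions of $[q]$, none being the partition into singletons. There are vectors $d_j$ summing to zero on each block of $\pi_j$, and a vector $d_*\in\mathbb C^q$ summing to zero, all of $\ell_1$ norm one, such that the meromorphic function*

$$F(\tau)=(\partial_{d_0}\cdots\partial_{d_J}\log M)(w_0+\tau d_*)$$

*has a pole.*

*Proof.* Regard the $q$ values as classes. In the coordinates $w_2,\dots,w_q$, the function $M$ is the Laplace transform of the bounded score law $\nu$. The space $V(\pi_j)^\perp$ corresponds to the vectors with zero sum on every block of $\pi_j$.

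Suppose every component of $\{M=0\}$ is a $V(\pi_j)$-cylinder for some $j$. All tilts of $\nu$ lie in a fixed ball. By Lemma 3 and compactness, hypothesis (ii) of Lemma 4 holds for the centered version of $\nu$. Hence $\nu$ is a convolution of normalized laws on the $V(\pi_j)$. By primality, it is carried by one $V(\pi_j)$. This is impossible because its $q$ mechanisms are distinct.

Some component $Z$ is therefore not a cylinder for any $j$. If a constant vector is tangent to $Z$ at all regular points, then $Z$ contains the complex line in that direction through each of its points. So for each $j$ there is $d_j\in V(\pi_j)^\perp$ that is not everywhere tangent.

By irreducibility, there is a regular point $w_*\in Z$, lying on no other component, at which none of the $d_j$ is tangent. Near $w_*$, write $M$ as a zero-free function times $f^a$, where $f$ is a local defining function of $Z$. Then

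$$\partial_{d_0}\cdots\partial_{d_J}\log M=\frac{a(-1)^JJ!\prod_j\partial_{d_j}f}{f^{J+1}}+O(|f|^{-J}).$$

This tends to infinity as $w\to w_*$ off $Z$. Take $d_*$ proportional to $w_*-w_0$. Since $M(w_0)>0$, the function $F$ is meromorphic on $\mathbb C$, and it has a pole corresponding to $w_*$. □

The next observation is classical (Pólya, 1922).

**Lemma 6.** *Let $F$ be meromorphic on $\mathbb C$ with a pole, and holomorphic on a closed disc $D$. There is $c>0$ such that $\max_D|F^{(N)}|\ge c^NN!$ for all $N\ge1$.*

*Proof.* Choose a point of $D$ with a unique nearest pole, at distance $R$. This only requires avoiding countably many lines. At that point, the $N$-th Taylor coefficient of the pole's principal part has modulus at least $c_0R^{-N}$ for large $N$. The remainder has a larger radius of convergence. This proves the bound for large $N$. For the remaining $N$, the maximum is positive because $F$ is not a polynomial. □

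*Proof of Theorem 2(a).* Take $i=1$, with values $[q]$, and suppose $T_1$ is a function of no estimated label. We show that $\varepsilon>e^{-Cs}$.

For a label $T$ and $\alpha\in\mathbb C^K$, let $T\alpha$ be the vector of sums of $\alpha$ over the blocks of $T$. Let $p_k,\tilde p_k$ be densities with respect to a common measure. Suppose $\sum_k\alpha_k=1$ and the nonzero $\alpha_k$ have positive real parts. Injectivity and independence give

$$H(\alpha):=\int\prod_kp_k^{\alpha_k}=\prod_iM_i(T_i\alpha),\tag{7}$$

where $M_i$ is the Hellinger transform of attribute $i$. The same holds for $\tilde H$.

**Step 1: Directions that remove the other attributes.** Choose representatives $k_1,\dots,k_q$ with $T_1(k_v)=v$. Call a column of either table, other than $T_1$, *relevant* if it is nonconstant on the representatives. By B2, there are at most $2(q-1)s$ relevant columns.

For a relevant column $T$, join $T_1(k)$ to $T_1(l)$ whenever $T(k)=T(l)$. Let $\pi(T)$ be the partition of $[q]$ into connected components. The component of $T_1(k)$ is a function of both $T_1(k)$ and $T(k)$. By B1, $\pi(T)$ has one block for each true column, and the partitions from estimated columns are pairwise coprime. By our supposition, none is the partition into singletons.

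Let $d$ have $\ell_1$ norm one and zero sum on each block of $\pi(T)$. Route $d$ along a spanning forest of the graph, using for each edge a multiple of $e_k-e_l$ with $T(k)=T(l)$. This gives $u\in\mathbb C^K$ such that

$$T_1u=d,\qquad Tu=0,\qquad\|u\|_1\le2q,\qquad|\operatorname{supp}u|\le2q.\tag{8}$$

Let $\pi_0$ be the one-block partition, and let $\pi_1,\dots,\pi_J$ be those $\pi(T)$ with several blocks. Apply Lemma 5. There are only finitely many possible families of partitions of $[q]$. Hence $J$ is bounded in terms of $q$, and $F$ can be chosen from a finite list determined by the mechanisms.

We now choose $n=4qs$ vectors $u_j$. First place $d_0$ on the representatives. Next, for each relevant column use (8), with $d=d_j$ if its partition is $\pi_j$ for $j\ge1$, and with $d=d_*$ otherwise. Fill the list with copies of $d_*$ placed on the representatives.

Every column other than $T_1$ annihilates some $u_j$, since irrelevant columns annihilate the first. The vectors $T_1u_j$ are $d_0,\dots,d_J$ and $N=n-J-1\ge n/2$ copies of $d_*$.

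**Step 2: A complex neighborhood.** The vector $(2q^2n)^{-1}\sum_j|u_j|$, with moduli taken coordinatewise, has total mass at most $1/q$. Add mass on the representatives to obtain a probability vector $\alpha^\circ$ with $T_1\alpha^\circ=w_0$. Its support $S$ has at most $2qn$ elements. Define

$$\alpha(t)=\alpha^\circ+\frac1n\sum_jt_ju_j,\qquad|t_j|\le\rho:=\frac1{2q^2\max(2,B)}.$$

Then $|\alpha_k(t)-\alpha_k^\circ|\le\alpha_k^\circ/\max(2,B)$. Consequently,

$$\operatorname{Re}\alpha_k>0\ \text{ on }S,\qquad\sum_k|\alpha_k|\le2,\qquad\sum_k|\operatorname{Im}\alpha_k|\le1/B.$$

Both $H(\alpha(t))$ and $\tilde H(\alpha(t))$ are holomorphic near this polydisc.

**Step 3: The transforms are relatively close.** Write $M_i(T_i\alpha)=\mathbb Ee^{\xi_i}$, with expectation in class $k_1$ and

$$\xi_i=\sum_k\alpha_k\log\frac{dQ_i^{T_i(k)}}{dQ_i^{T_i(k_1)}}.$$

We have $|\operatorname{Im}\xi_i|\le1$, and B2 gives $\sum_i\|\xi_i\|_\infty\le2Bs$. Since $\cos x\ge e^{-x}$ on $[0,1]$, we get $\operatorname{Re}e^{\xi_i}\ge e^{-2|\xi_i|}$. Therefore $|H|\ge e^{-4Bs}$.

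Put $\Delta=\sum_{k\in S}|p_k-\tilde p_k|$. Let $p_-$ and $p_+$ be the minimum and maximum of $p_k$ over $S$, so that $p_+\le e^{Bs}p_-$. We claim that, pointwise,

$$\Big|\prod_{k\in S}p_k^{\alpha_k}-\prod_{k\in S}\tilde p_k^{\alpha_k}\Big|\le8e^{Bs}\Delta.$$

If $\Delta\ge p_-/2$, each product has modulus at most $p_++\Delta\le3e^{Bs}\Delta$. Otherwise, the segment from $(p_k)$ to $(\tilde p_k)$ stays in $[p_-/2,2p_+]^S$. There, every partial derivative of the product has modulus at most $8e^{Bs}$. This proves the claim.

Integrating gives

$$|\tilde H/H-1|\le\gamma:=32qn\,e^{5Bs}\varepsilon.$$

If $\gamma>1/2$, the required bound on $\varepsilon$ follows. Otherwise the principal logarithm $h(t)=\log(\tilde H/H)(\alpha(t))$ is holomorphic, and $|h|\le2\gamma$.

**Step 4: The pole forces a discrepancy.** Near $t=0$, expand $h$ by (7) and differentiate once in every $t_j$. By Step 1, only the term for $T_1$ survives. Set $t_j=\tau n/N$ for the $N$ copies of $d_*$, and $t_j=0$ otherwise. At this point,

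$$\partial_{t_1}\cdots\partial_{t_n}h=-n^{-n}F^{(N)}(\tau).$$

By analytic continuation, this holds for $|\tau|\le\rho/4$, where all $|t_j|\le\rho/2$. Cauchy's estimate and Lemma 6 yield

$$c^NN!\le2\gamma\,(2n/\rho)^n.$$

Since $n^n/N!\le n^{J+1}e^n$ and $J$ is bounded, $\gamma\ge e^{-C'n}$. As $n=4qs$, we obtain $\varepsilon>e^{-Cs}$, with $C$ depending only on $B$ and the mechanisms of attribute 1. □

*Proof of Theorem 2(b).* Let one table contain all splits with sides of odd size, and the other all splits with sides of even size. In either table, each pair of classes is separated by exactly $2^{K-3}=s$ splits. Thus $\int\sqrt{p_kp_l}=\beta^s$ for $k\ne l$ in both models. We may assume $K\beta^s<1$, since otherwise there is nothing to prove.

Give the first model the identity generator. Partition its space into sets $A_k$ on which $p_k$ is largest. For $l\ne k$ we have $P_k(A_l)\le\int\sqrt{p_kp_l}$, so $P_k(A_k)\ge1-K\beta^s$. Define $\tilde A_k$ in the second latent space in the same way.

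Any two atomless standard Borel probability spaces admit a measure-preserving Borel isomorphism (Kechris, 1995, Theorem 17.41). For each $k$, choose one from $\tilde A_k$ to $A_k$, both equipped with the conditional law of class $k$. Together these maps form an injective generator for the second model. Both $P_k$ and $\tilde P_k$ are within $K\beta^s$ of $P_k(\cdot\mid A_k)$. □

## D BINARY ATTRIBUTES, LATENT FACTORS, AND CAUSAL DIRECTIONS

For a binary attribute, put $r_i=\log(dQ_i^1/dQ_i^0)$ and $a_i=T_i-T_i(1)\mathbf 1$, so that $L_i=r_ia_i$. This section needs no tail assumption.

**Proposition 1** (Binary tables). *Suppose the true attributes are binary with distinct splits, and no $r_i$ is Gaussian under $Q_i^0$. Then every binary model matching the data contains all the true splits. A matching binary model with the fewest ones in its table has exactly these splits.*

*Proof.* We follow the argument of Kagan et al. (1973). On the open simplex, (7) gives

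$$\sum_i\phi_i(\langle\alpha,T_i\rangle)=\sum_j\tilde\phi_j(\langle\alpha,\tilde T_j\rangle),\qquad\phi_i(t)=\log\mathbb E_{Q_i^0}e^{tr_i}.$$

All these functions are analytic on $(0,1)$.

Suppose the split of $T_1$ is missing from the estimate. Every other column then takes equal values on some pair $k,l$ with $T_1(k)=1$ and $T_1(l)=0$. Differentiating along the corresponding vectors $e_k-e_l$ shows that $\phi_1$ is a polynomial.

By analytic continuation to the strip $0<\operatorname{Re}t<1$ and continuity at its boundary, the characteristic function of $r_1$ is the exponential of a polynomial. Marcinkiewicz's theorem says that such a law is Gaussian or degenerate (see Kagan et al., 1973). Both cases are excluded.

For the last claim, orient each true column so that its smaller side carries the ones. This model matches the data, and any extra column adds at least one further one. □

**Proposition 2** (Reading attributes from an image). *Regard scores as functions of $\mathbf x$.*

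*(a) The score $L_i$ is almost surely the same in all matching models with the same list of score laws if and only if it is almost surely a function of $L$.*

*(b) Two matching binary models with the same table have the same $r_i$ if*

$$T_i\notin\operatorname{span}(\mathbf 1,\ T_l:l\ne i).\tag{9}$$

*If the laws of all $r_l$ have densities, condition (9) is also necessary for $r_i$ to be determined.*

*Proof.* (a) By (2), the score laws determine the joint law of $(L_i,L)$. An identity $L_i=\psi(L)$ therefore transfers between the models.

Conversely, use the coordinates $(L,U)$ of Lemma 1. Adding $\theta$ to $U$ modulo one preserves every $P_k$. Composing this map with the generator gives a matching model with the same mechanisms. If $L_i$ is almost surely unchanged for every $\theta$, Fubini's theorem makes it a function of $L$.

(b) By (2), $\sum_l(r_l-\tilde r_l)a_l=0$. Condition (9) says that $a_i$ is outside the span of the other $a_l$, so $r_i=\tilde r_i$.

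If (9) fails, choose $b$ with $\sum_lb_la_l=0$ and $b_i\ne0$. For any measurable $\psi$, the set $\{r:r_i=\psi(\sum_lr_la_l)\}$ meets each line parallel to $b$ at most once, and hence is Lebesgue null. Thus $r_i$ is not a function of $L$, and (a) applies. □

When (9) holds and the scores are injective in both models, $\tilde{\mathbf z}_i$ is almost surely an invertible function of $\mathbf z_i$. A pair of classes differing only in attribute $i$, as assumed in AGIG, implies (9).

If (9) holds for every $i$, the distribution of every unseen label vector $\tau\in\{0,1\}^m$ is also determined. Its density relative to $P_1$ is $\exp\sum_i(\tau_i-T_i(1))r_i$.

**Causal conditioning.** Now let the classes be all label vectors $Y\in\{0,1\}^n$. Given a DAG $G$, AGIG replaces each label by one column per configuration of its parents. We read these columns as the binary switches

$$Y_i\cdot\mathbf 1[Y_{\mathrm{pa}_G(i)}=b],\qquad i\in[n],\quad b\in\{0,1\}^{\mathrm{pa}_G(i)}.$$

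**Corollary 1** (Causal directions). *Suppose the data follow (1) with the switches of $G$ and non-Gaussian scores. If a model using the switches of a DAG $\tilde G$ matches the data, then $\tilde G=G$.*

*Proof.* A switch of node $i$ depends on exactly the coordinates in $F_i=\{i\}\cup\mathrm{pa}_G(i)$. Acyclicity makes these $n$ sets distinct. Switches of the same node have disjoint supports and all vanish when $Y_i=0$. Hence all the true splits are distinct.

By Proposition 1, each $F_i$ equals a set $\tilde F_{\sigma(i)}$ of $\tilde G$, and $\sigma$ is a permutation. Since $\sigma(i)\in F_i$, either $\sigma(i)=i$ or $\sigma(i)$ is a parent of $i$ in $G$. A nontrivial cycle of $\sigma$ would give a directed cycle of $G$. Thus $\sigma$ is the identity, and all parent sets agree. □
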